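# A Short Proof of the Error Bounds for Distributed Estimation of Transelliptical Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main estimation theorem of Xu, Tian and Gu (2016), which bounds the error of a one-round distributed estimator of a sparse latent precision matrix. The proof rests on one observation: when a bivariate elliptical sample is sorted by radius, the centered Kendall's tau becomes a sum of bounded martingale differences. This replaces the Hoeffding decomposition and removes one of the three error terms. With $N$ observations in dimension $d$ and column sparsity $s$, the centralized rate then requires only that the number of machines satisfy $m\lesssim\sqrt{N/(s^2\log d)}$. The proof also gives the correct leading constant of the threshold, $\pi\sqrt2\approx4.44$. We show that the theorem is false with any smaller constant, including the constant $4$ in the original statement.

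## 1 Introduction

Graphical models describe the dependence among $d$ random variables through the zeros of a precision matrix. In the transelliptical model of Liu et al. (2012), the data are monotone marginal transformations of an elliptical vector. Its latent precision matrix $\Theta^*$ can be estimated without moment assumptions by combining Kendall's tau with the CLIME method of Cai et al. (2011).

Xu et al. (2016) studied this problem when $N=mn$ observations are divided among $m$ machines. Each machine debiases a local estimator, and a master machine averages the results and thresholds at a level $t$. Suppose that $\Theta^*$ has at most $s$ nonzero entries per column, and that $M$ and $K$ bound the matrix $\ell_1$ norms of $\Theta^*$ and its inverse. Their main result, Theorem 5.3, takes

$$
t=4M^2\sqrt{\frac{\log d}{N}}+M^2\sqrt{\frac{d}{N(n-1)}}+CM^4K\frac{sm\log d}{N}. \tag{1.1}
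$$

It asserts that, with probability at least $1-76/d$, the entrywise, spectral and Frobenius errors are at most $2t$, $2st$ and $2\sqrt{sd}\,t$. The proof splits Kendall's tau into a Hájek projection and a degenerate part. It treats the former by McDiarmid's inequality, and the latter by a covariance calculation and Chebyshev's inequality. It also imports the error bounds for CLIME, a concentration bound for Kendall's tau, and the arcsine formula for its mean.

In this paper, we prove the theorem from one martingale bound and one deterministic inequality. Apart from the Markov and Chernoff inequalities, the only outside facts are Hoeffding's lemma and the theorem on the angle between two chords of a circle. No projection or degenerate U-statistic appears, and none of the three imported results is assumed.

Our bound omits the second term of (1.1) and holds with probability at least $1-3/d$ for every $m$. Two points in the original statement need attention. First, the constant $4$ in (1.1) is too small, and we give a counterexample. We prove the theorem with $\pi\sqrt2$, the smallest constant for which it is true. Second, the statement leaves the CLIME regularization parameter unspecified, and we specify it in Section 4. The separate inference results of Xu et al. (2016) are not treated here.

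### 1.1 Organization of the Paper

Section 2 discusses earlier work. Sections 3 and 4 describe the model and the algorithm. Section 5 states the results, Section 6 proves them, and Section 7 concludes. The two technical lemmas are proved in Appendix A, and the two classical facts are stated in Appendix B.

### 1.2 Notation

For a matrix $B$ with columns $B_{*j}$, let $\|B\|_{\infty,\infty}=\max_{j,k}|B_{jk}|$, $\|B\|_1=\max_j\|B_{*j}\|_1$ and $\|B\|_{1,1}=\sum_j\|B_{*j}\|_1$. The spectral and Frobenius norms are $\|B\|_2$ and $\|B\|_F$. We repeatedly use

$$
\|AB\|_{\infty,\infty}\le\|A\|_{\infty,\infty}\|B\|_1,\qquad \|AB\|_{\infty,\infty}\le\|A^\top\|_1\|B\|_{\infty,\infty}.
$$

A random variable $Z$ is *$v$-sub-Gaussian* if $\mathbb E e^{\theta Z}\le e^{\theta^2v/2}$ for all real $\theta$. Chernoff's bound then gives $\mathbb P(|Z|>x)\le2e^{-x^2/(2v)}$. The average of $m$ independent such variables is $(v/m)$-sub-Gaussian. Throughout, $d,n\ge2$.

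## 2 Related Work

The scheme of debiasing, averaging and thresholding was developed for sparse regression by Lee et al. (2017) and Battey et al. (2018), and our thresholding step follows theirs. Arroyo and Hou (2016) applied it to the graphical Lasso, using a union bound over $m<d$ machines. Later variants include a transelliptical estimator based on the D-trace loss (Wang and Cui, 2021) and a Gaussian estimator for unequal local sample sizes (Nezakati and Pircalabelu, 2023). The closest work is Xu et al. (2016), to whom the estimator and the theorem are due.

The deterministic part of our proof condenses known arguments. The bounds on the local estimator follow Cai et al. (2011). The debiasing formula and its first-order expansion are due to Janková and van de Geer (2015). The Taylor expansion of the sine is used by Wegkamp and Zhao (2016), Han and Liu (2017), and Xu et al. (2016).

The arcsine formula for Kendall's tau of an elliptical distribution appears in Hult and Lindskog (2002) and Lindskog et al. (2003). Concentration is usually deduced from the U-statistic inequality of Hoeffding (1963), which would give our rate with a larger constant. Jurczak (2014) used that inequality to study threshold constants for elliptical correlation matrices, and found the critical constant in the Gaussian case.

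Dengler (2010), in work with Schmock, studied the asymptotic variance of Kendall's tau for elliptical distributions. As we recall it, that work also uses circle geometry in the spherical case and finds the heavy-tailed limit $4/3$, which corresponds to our $\pi^2/3$. We claim no priority for either idea. We have not seen the finite-sample martingale bound of Lemma 6.1 elsewhere.

## 3 Transelliptical Graphical Models

We first recall the model and the estimator used on a single machine.

**Definition 3.1** (Transelliptical distribution). Let $\Sigma^*=AA^\top$ be a positive definite $d\times d$ matrix with unit diagonal, where $A$ is square. We write $X\sim TE_d(\Sigma^*,\xi;f_1,\dots,f_d)$ if $(f_1(X_1),\dots,f_d(X_d))^\top$ has the law of $\xi AU$. Here the $f_j$ are strictly increasing, $U$ is uniform on the unit sphere, and $\xi$ is almost surely positive and independent of $U$. The latent precision matrix is $\Theta^*=(\Sigma^*)^{-1}$.

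The conventions on the diagonal, the $f_j$ and $\xi$ are the usual ones. They underlie the arcsine formula that Xu et al. (2016) use.

### 3.1 Kendall's tau Statistic

Given observations $X_1,\dots,X_n$, set $\widehat\Sigma_{pp}=1$ and, for $p\ne q$,

$$
\widehat\tau_{pq}=\binom n2^{-1}\sum_{i'<i}\operatorname{sign}\big[(X_{ip}-X_{i'p})(X_{iq}-X_{i'q})\big],\qquad \widehat\Sigma_{pq}=\sin\Big(\frac\pi2\widehat\tau_{pq}\Big). \tag{3.1}
$$

### 3.2 Rank-based Estimator

CLIME at level $\lambda$ computes any solution

$$
\widehat\Theta'\in\operatorname*{argmin}\big\{\|B\|_{1,1}:\ \|\widehat\Sigma B-I\|_{\infty,\infty}\le\lambda\big\}. \tag{3.2}
$$

It then sets $\widehat\Theta_{jk}=\widehat\Theta_{kj}$ to whichever of $\widehat\Theta'_{jk}$ and $\widehat\Theta'_{kj}$ is smaller in absolute value.

## 4 The Distributed Algorithm

Each of $m$ workers holds $n$ observations, and all $N=mn$ observations are independent copies of $X$. Worker $l$ computes $\widehat\Sigma^{(l)}$ and $\widehat\Theta^{(l)}$ as in Section 3. The estimator $\check\Theta$ of Xu et al. (2016) is defined by

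$$
\widetilde\Theta^{(l)}=2\widehat\Theta^{(l)}-\widehat\Theta^{(l)}\widehat\Sigma^{(l)}\widehat\Theta^{(l)},\qquad
\bar\Theta=\frac1m\sum_{l=1}^m\widetilde\Theta^{(l)},\qquad
\check\Theta_{jk}=\bar\Theta_{jk}\,\mathbb 1(|\bar\Theta_{jk}|>t). \tag{4.1}
$$

To choose the CLIME level, fix any absolute constant $C_0\ge8$, and let $M$ be the bound on $\|\Theta^*\|_1$ that also enters (1.1). Put

$$
u=C_0\sqrt{\frac{\log d}{n}},\qquad \lambda=Mu,\qquad
\lambda_l=\max\Big\{\lambda,\ \min_{\|B\|_1\le M}\|\widehat\Sigma^{(l)}B-I\|_{\infty,\infty}\Big\}. \tag{4.2}
$$

Worker $l$ uses level $\lambda_l$. In other words, it uses $\lambda$, and raises it only if no matrix of norm at most $M$ is feasible.

**Remark 4.1.** Xu et al. (2016, Lemma D.1) assume $\lambda\ge M\|\widehat\Sigma^{(l)}-\Sigma^*\|_{\infty,\infty}$. Under that hypothesis $\Theta^*$ is feasible, so $\lambda_l=\lambda$. Some provision for the remaining case is necessary when $m$ is unrestricted. If two variables have identical ranks on one machine, then two rows of $\widehat\Sigma^{(l)}$ coincide and (3.2) is infeasible for $\lambda<1/2$. For Gaussian data with $n,d$ fixed, this occurs on some machine with probability tending to one as $m\to\infty$.

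## 5 Main Theory

We work under the assumptions of Xu et al. (2016), except that their eigenvalue condition is not needed.

**Assumption 5.1.** Each column of $\Theta^*$ has at most $s$ nonzero entries, and $\|\Theta^*\|_1\le M$.

**Assumption 5.2.** The latent correlation matrix satisfies $\|\Sigma^*\|_1\le K$.

Since $\Sigma^*$ is a correlation matrix and $\Sigma^*\Theta^*=I$, we have $s,M,K\ge1$.

**Theorem 5.3.** Suppose that Assumptions 5.1 and 5.2 hold. Let $C=36C_0^2$, $a=\pi\sqrt2$ and

$$
t\ge a\|\Theta^*\|_1^2\sqrt{\frac{\log d}{N}}+CM^4K\frac{sm\log d}{N}. \tag{5.1}
$$

Then, with probability at least $1-3/d$, we have $\operatorname{supp}(\check\Theta)\subseteq\operatorname{supp}(\Theta^*)$ and

$$
\|\check\Theta-\Theta^*\|_{\infty,\infty}\le2t,\qquad
\|\check\Theta-\Theta^*\|_2\le2st,\qquad
\|\check\Theta-\Theta^*\|_F\le2\sqrt{sd}\,t. \tag{5.2}
$$

For $0<a<\pi\sqrt2$, the same holds with probability at least $1-3d^{\,2-3a^2/(2\pi^2)}$. If all workers use the fixed level $\lambda$, the failure probability increases by at most $md^{\,2-C_0^2/16}$.

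In particular, the fixed level costs at most $1/d$ when $m\le d^k$ and $C_0^2\ge16(k+3)$. The theorem also gives the centralized rate without the condition $m\lesssim N\log d/d$ of Xu et al. (2016).

**Corollary 5.4.** Under the same assumptions, suppose $m\le\sqrt{N/(s^2\log d)}$ and take $t=(\pi\sqrt2+CM^2K)M^2\sqrt{\log d/N}$. Then (5.2) holds with probability at least $1-3/d$. On the same event, $\operatorname{supp}(\check\Theta)=\operatorname{supp}(\Theta^*)$ if every nonzero entry of $\Theta^*$ exceeds $2t$ in absolute value.

**Remark 5.5.** Since $\|\Theta^*\|_1\le M$, Theorem 5.3 contains the original theorem with $4$ replaced by $\pi\sqrt2$ in (1.1). With (1.1) unchanged, it gives the original three bounds with probability at least $1-3d^{-0.43}$. It gives the original statement verbatim whenever $M\ge1.06\|\Theta^*\|_1$ or $(n-1)\log d\le5d$, because both $4(1.06)^2$ and $4+1/\sqrt5$ exceed $\pi\sqrt2$.

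The next result shows that the change of constant cannot be avoided in general. It plays no part in the proof of Theorem 5.3.

**Proposition 5.6.** Let $0<a<\pi\sqrt2$ and $m=1$, and fix a sufficiently large $d$. There are elliptical distributions on $\mathbb R^d$, indexed by $n$ and with $\Sigma^*\to I$, such that

$$
\liminf_{n\to\infty}\ \mathbb P\big(\|\check\Theta-\Theta^*\|_{\infty,\infty}>2t\big)>\frac{76}{d}
$$

whenever $\sqrt n\,t\to a\sqrt{\log d}$. This holds for the fixed level $\lambda$, for the level $\lambda_1$ in (4.2), and for any other level that is $O_p(n^{-1/2})$.

**Remark 5.7.** For large $n$, these distributions satisfy all the assumptions of Xu et al. (2016) with $s=d$, $M=1.05$ and $K=2$. Whatever $C$ is, the threshold (1.1) then has $a=4.41<\pi\sqrt2$, so the original statement fails. The source of the discrepancy is the proof of their Lemma A.1. It drops numerical factors and passes from one entry to the maximum over all entries without a union bound.

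## 6 Proofs of the Main Theory

### 6.1 Proof of Theorem 5.3

We drop the index $l$ when considering one worker. Define matrices $Z$ and $L$ with zero diagonal by

$$
\phi_{pq}=\arcsin\Sigma^*_{pq},\qquad Z_{pq}=\frac\pi2\widehat\tau_{pq}-\phi_{pq},\qquad L_{pq}=Z_{pq}\cos\phi_{pq}\qquad(p\ne q),
$$

and put $w=\|Z\|_{\infty,\infty}$. The proof uses two lemmas, both proved in Appendix A.

**Lemma 6.1.** Each $Z_{pq}$ is $v$-sub-Gaussian, where $v=\pi^2/(3(n-1))$.

**Lemma 6.2.** For every realization of the data, $\widetilde\Theta-\Theta^*=-\Theta^*L\Theta^*+R$, where

$$
\|R\|_{\infty,\infty}\le KM^4\big(17su^2+9dw^2\,\mathbb 1(w>u)\big).
$$

*Proof of Theorem 5.3.* We bound the average of each of the two terms, and then threshold.

**The linear term.** Let $\mu=\|\Theta^*\|_1$. Each entry of $\Theta^*L\Theta^*$ has the form $\sum c_{pq}Z_{pq}$, with deterministic coefficients satisfying $\sum|c_{pq}|\le\mu^2$. It is thus a convex combination of the variables $\pm\mu^2Z_{pq}$. By Lemma 6.1 and convexity of the exponential, it is $\mu^4v$-sub-Gaussian. The workers are independent, so a union bound over the $d^2$ entries gives

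$$
\Big\|\frac1m\sum_l\Theta^*L^{(l)}\Theta^*\Big\|_{\infty,\infty}
\le a\mu^2\sqrt{\frac{\log d}{m(n-1)}}
\le a\mu^2\sqrt{\frac{\log d}{N}}+M^2u^2, \tag{6.1}
$$

except with probability at most $2d^{\,2-3a^2/(2\pi^2)}$. The second inequality uses $\sqrt{n/(n-1)}\le1+1/n$, $\sqrt{\log d/N}\le\log d$ and $a\le C_0^2$.

**The remainder.** Lemma 6.1 gives $\mathbb P(w>x)\le d^2e^{-x^2/(2v)}$. Also, $u^2/(2v)\ge(C_0^2/16)\log d\ge4\log d$. Hence

$$
\mathbb E\big[w^2\mathbb 1(w>u)\big]=u^2\,\mathbb P(w>u)+\int_u^\infty2x\,\mathbb P(w>x)\,\mathrm dx
\le d^2(u^2+2v)e^{-u^2/(2v)}\le\frac{2u^2}{d^2}.
$$

By Markov's inequality, $m^{-1}\sum_l d\,w_l^2\,\mathbb 1(w_l>u)\le2u^2$ except with probability at most $1/d$. On this event, Lemma 6.2 gives

$$
\frac1m\sum_l\|R^{(l)}\|_{\infty,\infty}\le35KM^4su^2. \tag{6.2}
$$

**Thresholding.** Since $u^2=C_0^2m\log d/N$, adding (6.1) and (6.2) yields $\|\bar\Theta-\Theta^*\|_{\infty,\infty}\le t$ with the stated probability. Thresholding then removes every entry outside $\operatorname{supp}(\Theta^*)$, and it moves each entry by at most $t$. So $\check\Theta-\Theta^*$ is symmetric and has at most $s$ nonzero entries per column, each of size at most $2t$. This proves (5.2), because $\|B\|_2\le\|B\|_1$ for symmetric $B$.

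Finally, if $w_l\le u$, then $\Theta^*$ is feasible at level $\lambda$ by (A.3) below, and so $\lambda_l=\lambda$. The probability that $w_l>u$ for some $l$ is at most $md^{\,2-C_0^2/16}$. $\square$

### 6.2 Proof of Corollary 5.4

The condition on $m$ gives $sm\log d/N\le\sqrt{\log d/N}$, so (5.1) holds. By the first bound in (5.2), $\check\Theta_{jk}\ne0$ whenever $|\Theta^*_{jk}|>2t$. $\square$

### 6.3 Proof of Proposition 5.6

Put $b=a\sqrt{\log d}$. Let $\Sigma^*$ have unit diagonal and all other entries equal to $-(2b+1)/\sqrt n$. For large $n$ it is positive definite, and $\Theta^*=2I-\Sigma^*+O(1/n)$. Hence $\Theta^*_{pq}>2t$ for all $p\ne q$ once $n$ is large.

Let $X_i=e^{\kappa V_i}G_i$, where the $V_i$ are uniform on $[0,1]$, the $G_i$ are $N(0,\Sigma^*)$, and all are independent. This distribution is elliptical. Relabel the sample so that the $V_i$ increase, which leaves the $G_i$ i.i.d. Choose $\kappa=\kappa_n$ so large that, with probability at least $1-1/n$, we have $|X_{ip}|>|X_{i'p}|$ for all $p$ and all $i>i'$. On that event,

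$$
\widehat\tau_{pq}=\binom n2^{-1}\sum_{i=1}^n(i-1)\operatorname{sign}(G_{ip}G_{iq}).
$$

The vectors $(\operatorname{sign}(G_{ip}G_{iq}))_{p<q}$ are i.i.d. and bounded. Their mean is $(2\phi_{pq}/\pi)_{p<q}$, by (A.1) with $y=0$. Their covariance matrix tends to the identity because $\Sigma^*\to I$. Moreover, $n\binom n2^{-2}\sum_i(i-1)^2\to4/3$. By Lindeberg's central limit theorem, the variables $\sqrt n\,Z_{pq}$, $p<q$, converge jointly in law to independent $N(0,\pi^2/3)$ variables $g_{pq}$.

In particular, $\widehat\Sigma=I+O_p(n^{-1/2})$, so $\widehat\Sigma$ is invertible with probability tending to one. Taking $B=I$ in (4.2) shows that $\lambda_1=O_p(n^{-1/2})$. At any level of this order, the constraint in (3.2) forces $\widehat\Theta=I+O_p(n^{-1/2})$. Expanding (4.1) gives $\bar\Theta=2I-\widehat\Sigma+O_p(1/n)$. Therefore the variables $\sqrt n\,\bar\Theta_{pq}$ converge jointly in law to $2b+1-g_{pq}$.

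If $|\bar\Theta_{pq}|<t$ for some $p<q$, that entry is set to zero and the error exceeds $2t$. With $\rho=\mathbb P(b+1<g_{12}<3b+1)$, the probability of this event tends to

$$
1-(1-\rho)^{\binom d2}\ge\frac12\min\Big\{1,\binom d2\rho\Big\}.
$$

As $d\to\infty$, the Gaussian tail gives $\rho=d^{-3a^2/(2\pi^2)+o(1)}$. Since $3a^2/(2\pi^2)<3$, the right side exceeds $76/d$ for large $d$. $\square$

## 7 Conclusions

The error bounds for distributed estimation of transelliptical graphical models follow from a martingale bound for Kendall's tau and a deterministic expansion of the debiased estimator. Treating Kendall's tau as a whole shortens the proof, removes the term $\sqrt{d/(N(n-1))}$, and gives the optimal leading constant for the threshold.

## A Proofs of Technical Lemmas for Main Theory

*Proof of Lemma 6.1.* Kendall's tau is unchanged by the $f_j$, so we may assume $X_i=\xi_iAU_i$. Write $\phi=\phi_{pq}$. Rows $p$ and $q$ of $A$ are unit vectors $\alpha_p,\alpha_q$ at angle $\pi/2-\phi$. Let $Y_i$ be the orthogonal projection of $\xi_iU_i$ onto the plane they span. The $Y_i$ are independent, rotationally invariant in this plane, and almost surely nonzero. The summand in (3.1) is $h(Y_i-Y_{i'})$, where

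$$
h(y)=\operatorname{sign}\big[(\alpha_p^\top y)(\alpha_q^\top y)\big].
$$

Apart from two lines, $h$ equals $1$ on two opposite sectors of opening $\pi/2+\phi$ and equals $-1$ elsewhere.

Let $Y$ be uniform on a circle centered at the origin, and let $y$ be any point inside or on that circle. By Lemma B.2, $h(Y-y)=1$ with probability $(\pi+2\phi)/(2\pi)$. Thus, wherever $y$ lies in the disc,

$$
\frac\pi2\,\mathbb E\,h(Y-y)=\phi. \tag{A.1}
$$

Condition on the radii $\|Y_i\|_2$, and relabel the sample so that they are nondecreasing. The $Y_i$ are now independent and uniform on their circles, and

$$
Z_{pq}=\binom n2^{-1}\sum_{i=1}^nD_i,\qquad D_i=\sum_{i'<i}\Big(\frac\pi2h(Y_i-Y_{i'})-\phi\Big).
$$

Every earlier point lies inside or on the circle of $Y_i$, so (A.1) gives $\mathbb E[D_i\mid Y_1,\dots,Y_{i-1}]=0$. Also, $D_i$ lies in an interval of length $\pi(i-1)$. Applying Lemma B.1 conditionally to $D_n,\dots,D_1$ in turn, we obtain

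$$
\log\mathbb E\big[e^{\theta Z_{pq}}\mid\text{radii}\big]
\le\frac{\theta^2\pi^2}{8}\binom n2^{-2}\sum_{i=1}^n(i-1)^2
=\frac{\theta^2\pi^2(2n-1)}{12n(n-1)}\le\frac{\theta^2v}{2}.
$$

The bound does not depend on the radii, so it holds unconditionally. $\square$

*Proof of Lemma 6.2.* Put $W=\widehat\Sigma-\Sigma^*$, $\Delta=\widehat\Theta-\Theta^*$ and $r=\max\{u,w\}$. The matrix $W$ has zero diagonal, and $W_{pq}=\sin(\phi_{pq}+Z_{pq})-\sin\phi_{pq}$ for $p\ne q$. Taylor's theorem gives

$$
\|W\|_{\infty,\infty}\le w,\qquad\|W-L\|_{\infty,\infty}\le w^2/2. \tag{A.2}
$$

It follows that

$$
\|\widehat\Sigma\Theta^*-I\|_{\infty,\infty}=\|W\Theta^*\|_{\infty,\infty}\le Mw, \tag{A.3}
$$

and hence $\lambda_l\le Mr$.

The program (3.2) separates over columns. Each column of $\widehat\Theta'$ therefore has $\ell_1$ norm at most that of the same column of any feasible matrix. By (4.2), $\|\widehat\Theta\|_1\le\|\widehat\Theta'\|_1\le M$. The identity

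$$
\widehat\Theta'-\Theta^*=\Theta^*\big[(\widehat\Sigma\widehat\Theta'-I)-W\widehat\Theta'\big]
$$

now bounds every entry of $\widehat\Theta'-\Theta^*$ by $2M^2r$. Since $\Theta^*$ is symmetric, we also have $\|\Delta\|_{\infty,\infty}\le2M^2r$.

Multiplying out shows that $\widetilde\Theta-\Theta^*=-\widehat\Theta W\widehat\Theta-\Delta\Sigma^*\Delta$. Therefore

$$
-R=\Theta^*(W-L)\Theta^*+\Delta W\widehat\Theta+\Theta^*W\Delta+\Delta\Sigma^*\Delta.
$$

Using (A.2) and $M,K\ge1$, we get

$$
\|R\|_{\infty,\infty}\le\tfrac12M^2r^2+(2Mr+2KM^2r)\|\Delta\|_1\le\tfrac12M^2r^2+4KM^2r\|\Delta\|_1. \tag{A.4}
$$

If $w>u$, we insert $\|\Delta\|_1\le d\|\Delta\|_{\infty,\infty}\le2dM^2w$ into (A.4) and obtain $\|R\|_{\infty,\infty}\le9KM^4dw^2$.

If $w\le u$, then $\Theta^*$ is feasible by (A.3), so $\|\widehat\Theta_{*j}\|_1\le\|\Theta^*_{*j}\|_1$ for every $j$. With $S$ the support of $\Theta^*_{*j}$, this gives

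$$
\sum_{k\notin S}|\Delta_{kj}|\le\sum_{k\in S}\big(|\Theta^*_{kj}|-|\widehat\Theta_{kj}|\big)\le\sum_{k\in S}|\Delta_{kj}|.
$$

Hence $\|\Delta\|_1\le2s\|\Delta\|_{\infty,\infty}\le4sM^2u$, and (A.4) gives $\|R\|_{\infty,\infty}\le17KM^4su^2$. $\square$

## B Auxiliary Lemmas

**Lemma B.1** (Hoeffding, 1963). If $D$ has mean zero and takes values in an interval of length $c$, then $\mathbb Ee^{\theta D}\le e^{\theta^2c^2/8}$ for all real $\theta$.

**Lemma B.2** (Angle between chords). Let two lines meet at a point inside or on a circle, and let them bound two opposite sectors of opening $\beta$. The arcs of the circle lying in these two sectors have total central angle $2\beta$.

Lemma B.2 is classical Euclidean geometry. For a point on the circle, it is the inscribed angle theorem.
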